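\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\eqqref}[1]{Eq.~(\ref{#1})}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On the Non-Real Eigenvalues of Finite Rate Matrices\\ and the Dimension of Transient Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Dmitriev and Dynkin found how large the argument of a single eigenvalue of a finite Markov rate matrix can be. In this paper we bound the arguments of all eigenvalues jointly. For every chain on $\ell+1$ states the $k$ largest arguments, seen from the leading eigenvalue, add up to at most $\pi k(\ell-k)/(2\ell)$. Equivalently, their empirical distribution lies below the uniform law on $(-\pi/2,\pi/2)$ in the convex order. No smaller law works for all $\ell$.

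For birth-and-death processes with catastrophes we obtain the exact maximum, $\pi k(\ell-k)/(2(\ell+1))$, for all $k$ and $\ell$.

The same estimate gives a square root law for transient analysis. Take any continuous time chain with $n$ states and total jump rates at most $q$, and any initial distribution. On $[0,T]$ its distribution is reproduced within $\varepsilon$ by a linear system of order $\mathcal O(\sqrt n\,\log(n(2+qT)/\varepsilon))$. The exponent $1/2$ cannot be lowered.

\section{Introduction}
\subsection{Motivation}
Katehakis, Smit and Spieksma \cite{KSS} study the rate matrix $B$ of a birth-and-death process with catastrophes. They compute its inverse, and they construct its eigenvalues from those of its tridiagonal part. They also conjecture a sign condition that would make all these eigenvalues real. The eigenvalues need not be real, since their class contains the directed cycle, see \eqqref{eq:cycle}. This leads to the question that we study: how far from real can the \emph{whole} spectrum be, for $B$ and for a general rate matrix?

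For one eigenvalue the answer is classical \cite{DD}. An eigenvalue $\lambda$ of an $n$-state chain satisfies $|\im\lambda|\le\cot(\pi/n)|\re\lambda|$. A mode with a large ratio $R=|\im\lambda|/|\re\lambda|$ therefore needs about $\pi R$ states. This does not tell whether the same states can carry many such modes at once.

Theorem~\ref{th:general} gives a joint bound, with no assumption on the rates or on the transition graph. It implies that $k$ such modes need at least $\pi kR/2$ states, which is correct up to a factor of about two. Theorem~\ref{th:B} solves the extremal problem for $B$ exactly. Theorem~\ref{th:sqrt} shows that the transient distribution of every $n$-state chain stays close to a subspace of dimension $\sqrt n$, up to a logarithmic factor. In discrete time this is false.

The rest of this section fixes notation and discusses earlier work. Section~\ref{sec:general} treats general matrices and Section~\ref{sec:B} treats matrix $B$. Section~\ref{sec:appl} contains the applications to oscillations, to the inverse eigenvalue problem and to transient distributions.

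\subsection{Preliminaries}
Let $Q=(q_{ij})$ be a real matrix indexed by $\{0,\ldots,\ell\}$, with $1\le\ell<\infty$ and $q_{ij}\ge0$ for $i\ne j$. We call $Q$ \emph{essentially nonnegative}. It is a \emph{rate matrix} if in addition its row sums are at most zero. By the Perron--Frobenius theorem $Q$ has a real eigenvalue $\lambda_0$ such that each of the remaining eigenvalues $\lambda_1,\ldots,\lambda_\ell$ either equals $\lambda_0$ or has a smaller real part. Eigenvalues are always counted with algebraic multiplicity.

\begin{definition}
The \emph{angles} of $Q$ are the numbers
$$\alpha_j=\arg(\lambda_0-\lambda_j)\in(-\pi/2,\pi/2),\qquad j=1,\ldots,\ell,$$
where $\arg0=0$ and the numbering is such that $\alpha_1\ge\cdots\ge\alpha_\ell$.
\end{definition}

For a rate matrix $\lambda_0\le0$, so that $|\im\lambda_j|\le|\tan\alpha_j|\,|\re\lambda_j|$.

For real vectors $x,y$ of the same length and with the same sum we write $x\prec y$ if, for each $k$, the $k$ largest entries of $x$ have a sum that is at most that of the $k$ largest entries of $y$. This holds if and only if $\sum f(x_j)\le\sum f(y_j)$ for all convex $f$, and it suffices to test the functions $f(x)=(x-\psi)_+$, cf.~\cite{MOA}. All vectors that we compare are \emph{symmetric}: the list of their entries is invariant under a change of sign. For such vectors it suffices to test $\psi\ge0$. We will use the vectors
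$$\nu_j=\frac\pi2-\frac{\pi(j-\frac12)}{\ell},\qquad \beta_j=\frac\pi2-\frac{\pi j}{\ell+1},\qquad j=1,\ldots,\ell .$$
Their partial sums are $\pi k(\ell-k)/(2\ell)$ and $\pi k(\ell-k)/(2(\ell+1))$.

The finite matrix of \cite{KSS} is
\begin{equation}\label{eq:B}
B=\left[\begin{array}{ccccc}
-b^d_0-b^u_0&b^u_0&&&\\
b^d_1+b^z_1&-b^w_1&b^u_1&&\\
b^z_2&b^d_2&-b^w_2&\ddots&\\
\vdots&&\ddots&\ddots&b^u_{\ell-1}\\
b^z_\ell&&&b^d_\ell&-b^w_\ell
\end{array}\right],
\end{equation}
with nonnegative rates, $b^u_\ell=0$, $b^w_i=b^z_i+b^d_i+b^u_i>0$ and $b^d_0>0$. For $0<\rho<1$ take
\begin{equation}\label{eq:cycle}
b^u_0=\rho^{\ell+1},\qquad b^d_0=1-\rho^{\ell+1},\qquad b^u_1=\cdots=b^u_{\ell-1}=b^z_\ell=1,
\end{equation}
and let all other jump rates be zero. We call this matrix the \emph{cycle}. Its eigenvalues are $-1+\rho e^{-2\pi\ii j/(\ell+1)}$, so its angles are the $\beta_j$. For $\ell\ge2$ some eigenvalues are not real, and this persists when the zero rates are replaced by small positive ones.

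For a square matrix $A$ we put $\re A=(A+A^*)/2$ and $\im A=(A-A^*)/(2\ii)$. Its singular values are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and $\|\cdot\|$ is the Euclidean norm or its operator norm. The number of positive eigenvalues of a Hermitian matrix $X$ is denoted by $n_+(X)$.

\begin{definition}
Suppose that $H=\re A$ is positive definite, and let $K=\im A$. The \emph{phases} $\phi_1(A)\ge\phi_2(A)\ge\cdots$ are the arctangents of the eigenvalues of $H^{-1}K$.
\end{definition}

The phases do not change under a congruence $A\mapsto X^*AX$ with $X$ invertible, and they are symmetric when $A$ is real. Since $\im(e^{-\ii\psi}A)=K\cos\psi-H\sin\psi$, we have
\begin{equation}\label{eq:index}
\#\{j:\phi_j(A)>\psi\}=n_+\big(\im(e^{-\ii\psi}A)\big),\qquad|\psi|<\pi/2 .
\end{equation}

\begin{definition}
A \emph{flow matrix} is a real square matrix $L$ with nonpositive off-diagonal entries, nonnegative row and column sums, and $\re L$ positive definite.
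\end{definition}

\subsection{Related Literature}
First, the location of a single eigenvalue is well understood. The theorem of Dmitriev and Dynkin \cite{DD} reads $\alpha_1\le\beta_1$. Karpelevich \cite{Kar} found the exact region for stochastic matrices. Kellogg and Stephens \cite{KS} replaced the number of states by the length of the longest cycle. A refinement that involves the irreversibility of the chain was proposed in \cite{BS} and proved in \cite{OIK}. For skip-free chains, which include $B$, the role of real eigenvalues in passage times and in convergence rates is studied in \cite{Fill} and \cite{CP}.

Second, joint conditions on the eigenvalues are known from the nonnegative inverse eigenvalue problem. Examples are the trace inequalities of Johnson, Loewy and London \cite{Joh,LL} and the Newton inequalities of Holtz \cite{Hol}. We know of no earlier bound of the right order on the number of eigenvalues in a thin sector next to the imaginary axis. Section~\ref{sec:niep} shows that our bound does not follow from \cite{Joh,Kar,LL}.

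Third, our proofs combine tools from several fields.
\begin{itemize}
\item That phases majorize the arguments of the eigenvalues goes back to Horn and Steinberg \cite{HS}, see also \cite{FJ,WCKQ}. The largest phase of a Laplacian, scaled by its stationary vector, is studied in \cite{WMCQ}.
\item The averaging formula in \eqqref{eq:poisson} comes from the theory of the spectral shift operator, cf.~Gesztesy and Makarov \cite{GM}.
\item The polynomial $\det(L+xL^{T})$ is the Alexander polynomial of an Eulerian digraph, introduced by Murasugi and Stoimenow \cite{MS}.
\item The estimate that we apply to its zeros is a case of the averaged form, due to Eremenko and Fryntov \cite{EF}, of an inequality of Obrechkoff \cite{Obr}.
\end{itemize}
We include proofs of these ingredients in the form that we need.

Fourth, the usual bounds for Krylov approximations of $e^{tQ}$ require a dimension that grows as a power of $qT$, cf.~\cite{HL}. In Theorem~\ref{th:sqrt} this dependence is logarithmic. A square root gain has been observed for one special shape. A phase-type law of order $n$ has squared coefficient of variation at least $1/n$ \cite{AS}, while matrix-exponential laws of order $r$ with a value of roughly $r^{-2}$ have been found numerically \cite{HHT}. Theorem~\ref{th:sqrt} gives an approximation of this size for every chain.

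\section{The Angles of a General Matrix}\label{sec:general}

\begin{theorem}\label{th:general}
The angles of every essentially nonnegative matrix of order $\ell+1$ satisfy $\alpha\prec\nu$, that is,
\begin{equation}\label{eq:main}
\alpha_1+\cdots+\alpha_k\le\frac{\pi k(\ell-k)}{2\ell},\qquad k=1,\ldots,\ell .
\end{equation}
Hence, for every convex function $f$ on $(-\pi/2,\pi/2)$,
\begin{equation}\label{eq:convex}
\frac1\ell\sum_{j=1}^{\ell}f(\alpha_j)\le\frac1\pi\int_{-\pi/2}^{\pi/2}f(x)\,dx .
\end{equation}
In addition,
\begin{equation}\label{eq:cos}
\prod_{j=1}^{\ell}\cos\alpha_j\ge\frac{\ell+1}{2^{\ell}} .
\end{equation}
\end{theorem}

The cycle gives equality in \eqqref{eq:cos}. It attains \eqqref{eq:main} up to the factor $\ell/(\ell+1)$, for all $k$ at once. As $\ell\to\infty$ it attains \eqqref{eq:convex} in the limit for every bounded convex $f$, so the uniform law is optimal.

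The proof has three steps. Proposition~\ref{pr:log} bounds arguments by phases, Proposition~\ref{pr:flow} bounds the phases of a flow matrix, and Proposition~\ref{pr:reduce} associates a flow matrix with $Q$.

\subsection{Phases and Imaginary Powers}
Logarithms and powers of matrices are the principal ones. Part (b) below is needed only in Section~\ref{sec:transient}.

\begin{proposition}\label{pr:log}
Let $\re A$ be positive definite and let $\Phi_k=\phi_1(A)+\cdots+\phi_k(A)$.
\begin{enumerate}
\item[(a)] The arguments of any $k$ eigenvalues of $A$ have a sum of at most $\Phi_k$.
\item[(b)] For $a\ge0$ we have $\sigma_1(A^{-\ii a})\cdots\sigma_k(A^{-\ii a})\le e^{a\Phi_k}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $H=\re A$, $K=\im A$ and $\Theta=\im\log A$. We first show that
\begin{equation}\label{eq:trace}
\tr(E\Theta)\le\Phi_k\quad\text{for every orthogonal projection $E$ of rank $k$.}
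\end{equation}
For $\im z>0$ the matrix $M=M(z)=zH-K$ has a positive definite imaginary part. Its spectrum lies in the open upper half-plane, and $\log M(z)$ is analytic in $z$. We have
$$\log M=\int_0^\infty\big((1+s)^{-1}I-(M+sI)^{-1}\big)\,ds$$
and $-\im X^{-1}=X^{-1}(\im X)(X^{-1})^*$. Therefore $\im\log M\ge0$. The same applies to $-M^*$, and $\log(-M^*)=\ii\pi I+(\log M)^*$. This gives $\im\log M\le\pi I$. So $\im\log M(z)$ is a bounded harmonic function on the upper half-plane.

For all but finitely many real $t$ the Hermitian matrix $M(t)$ is invertible. Let $\Pi(t)$ be the projection on its negative spectral subspace. Using the branch of the logarithm that is cut along the negative imaginary axis, we see that $\im\log M(z)\to\pi\Pi(t)$ as $z\to t$. Since $M(\ii)=\ii A$, the Poisson formula at $z=\ii$ gives
\begin{equation}\label{eq:poisson}
\Theta+\frac\pi2I=\int_{-\infty}^{\infty}\Pi(t)\frac{dt}{1+t^2}=\int_{-\pi/2}^{\pi/2}\Pi(\tan\psi)\,d\psi .
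\end{equation}
The rank of $\Pi(\tan\psi)$ is $\#\{j:\phi_j>\psi\}$. Thus
$$\tr(E\Theta)+\frac{k\pi}2\le\int_{-\pi/2}^{\pi/2}\min\big(k,\#\{j:\phi_j>\psi\}\big)\,d\psi=\Phi_k+\frac{k\pi}2,$$
which is \eqqref{eq:trace}.

For (a), take a Schur form of $A$ that starts with the chosen eigenvalues, and let $E$ project on the first $k$ Schur vectors. Then $\tr(E\Theta)$ is the sum of their arguments.

For (b), let $X_0$ have $k$ orthonormal columns and put $X=X(a)=A^{-\ii a}X_0$. Since $\re(-\ii\log A)=\Theta$,
$$\frac{d}{da}\log\det(X^*X)=2\tr\big(X(X^*X)^{-1}X^*\Theta\big)\le2\Phi_k .$$
So $\det(X^*X)\le e^{2a\Phi_k}$. The maximum of the left side over $X_0$ is the square of the product in (b).
\end{proof}

\subsection{The Phases of a Flow Matrix}
We use the matrix-tree theorem \cite{Tut} in the following form. If a matrix $X$ of order $d$ has off-diagonal entries $-a_{ij}$ and row sums $a_{i0}$, then
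\begin{equation}\label{eq:tree}
\det X=\sum_{\mathcal T}\prod_{i=1}^da_{i,\mathcal T(i)} .
\end{equation}
Here $\mathcal T$ runs over the trees with vertex set $\{0,\ldots,d\}$, and $\mathcal T(i)$ is the neighbour of $i$ on the path from $i$ to $0$.

\begin{proposition}\label{pr:flow}
The phases of a flow matrix $L$ of order $d$ satisfy
$$\phi_1+\cdots+\phi_k\le\frac{\pi k(d-k)}{2d},\qquad k=1,\ldots,d.$$
\end{proposition}

\begin{proof}
Let $P(x)=\det(L+xL^T)$. For $X=L+xL^T$ every $a_{ij}$ and every $a_{i0}$ is a polynomial in $x$ with nonnegative coefficients. For $a_{i0}$ this uses both the row sums and the column sums of $L$. By \eqqref{eq:tree} the coefficients of $P$ are nonnegative, and hence
\begin{equation}\label{eq:positive}
|P(re^{\ii a})|\le P(r),\qquad r\ge0,\ a\in\mathbb R .
\end{equation}

With $H=\re L$ and $K=\im L$ we have $L+xL^T=(1+x)H+\ii(1-x)K$. It follows that
\begin{equation}\label{eq:factor}
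P(x)=\det H\prod_{j=1}^d\frac{e^{\ii\phi_j}+xe^{-\ii\phi_j}}{\cos\phi_j}.
\end{equation}
Put $t_j=\pi-2\phi_j\in(0,2\pi)$. The phases are symmetric, so $\sum t_j=\pi d$ and $P(x)=P(0)\prod_j(1-xe^{-\ii t_j})$ with $P(0)>0$.

For $|t|\le2\pi$,
$$G(t):=\int_0^1\log|1-re^{\ii t}|\,\frac{dr}r=-\sum_{m\ge1}\frac{\cos mt}{m^2}=-\frac{\pi^2}6+\frac{\pi|t|}2-\frac{t^2}4 .$$
Take logarithms in \eqqref{eq:positive} and integrate over $(0,1)$ against $dr/r$. For $0\le a\le2\pi$ this gives
\begin{align*}
0\ge\sum_j\big(G(a-t_j)-G(t_j)\big)
&=\sum_j\Big(\pi(a-t_j)_+-\frac{\pi a}2-\frac{a^2}4+\frac{at_j}2\Big)\\
&=\pi\sum_j(a-t_j)_+-\frac{da^2}4 .
\end{align*}
In particular $ka-(t_1+\cdots+t_k)\le da^2/(4\pi)$. The choice $a=2\pi k/d$ yields $t_1+\cdots+t_k\ge\pi k^2/d$, which is the claim.
\end{proof}

\subsection{The Irreducible Case}
Let $Q$ be irreducible, and let $v$ and $h$ be positive left and right eigenvectors for $\lambda_0$. The matrix
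$$\widetilde L=\diag(v)\,(\lambda_0I-Q)\,\diag(h)$$
has zero row and column sums. Its off-diagonal entries are $-w_{ij}$, where $w_{ij}=v_iq_{ij}h_j\ge0$. Let $L$ be obtained from $\widetilde L$ by deleting row $0$ and column $0$.

\begin{proposition}\label{pr:reduce}
$L$ is a flow matrix of order $\ell$, and $\alpha\prec\phi(L)$. Moreover, $\prod_j\cos\phi_j(L)\ge(\ell+1)2^{-\ell}$.
\end{proposition}

\begin{proof}
The row and column sums of $L$ are $w_{i0}$ and $w_{0i}$. Further,
\begin{equation}\label{eq:dirichlet}
\re(x^*\widetilde Lx)=\frac12\sum_{i\ne j}w_{ij}|x_i-x_j|^2,
\end{equation}
and by irreducibility this is positive unless $x$ is constant. So $L$ is a flow matrix.

Let $D=\diag(v_ih_i)$. Then $\lambda_0I-Q$ is similar to $D^{-1/2}\widetilde LD^{-1/2}$. This matrix and its transpose annihilate $D^{1/2}\mathbf 1$. Its restriction $A$ to the orthogonal complement of that vector therefore has the eigenvalues $\lambda_0-\lambda_j$, $1\le j\le\ell$. The form $y^*\widetilde Lx$ does not change when constants are added to $x$ or $y$. Both $A$ and $L$ represent this form on the quotient of $\mathbb C^{\ell+1}$ by the constants, so they are congruent. Proposition~\ref{pr:log}(a) gives $\alpha\prec\phi(A)=\phi(L)$.

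By \eqqref{eq:factor} at $x=0$, the product of the cosines is $2^{-\ell}\det(L+L^T)/\det L$. By \eqqref{eq:tree},
$$\det(L+L^T)=\sum_{\mathcal T}\prod_{\{i,j\}\in\mathcal T}(w_{ij}+w_{ji}).$$
Expand each product as a sum over the orientations of $\mathcal T$. Keep only the $\ell+1$ orientations in which all edges point towards one vertex $r$. For fixed $r$ these terms add up to the principal minor of $\widetilde L$ with index $r$ deleted. All these minors equal $\det L$, because the row and column sums of $\widetilde L$ vanish. Hence $\det(L+L^T)\ge(\ell+1)\det L$.
\end{proof}

\subsection{The Reducible Case}\label{sec:reducible}
Add $\delta>0$ to all entries $q_{ij}$ with $|i-j|=1$. The new matrix is irreducible. Call its angles $\alpha_j^\delta$. As $\delta\to0$ its leading eigenvalue tends to $\lambda_0$, and the others can be labelled so that they tend to $\lambda_1,\ldots,\lambda_\ell$. If $\lambda_j\ne\lambda_0$ the corresponding angle converges, and otherwise $\alpha_j=0$. So for every continuous $f\ge0$ on $(-\pi/2,\pi/2)$ with $f(0)=0$,
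\begin{equation}\label{eq:limit}
\sum_jf(\alpha_j)\le\liminf_{\delta\to0}\sum_jf(\alpha_j^\delta).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:general}]
For irreducible $Q$, Propositions~\ref{pr:flow} and \ref{pr:reduce} give $\alpha\prec\phi(L)\prec\nu$. Since $-\log\cos x$ is convex, Proposition~\ref{pr:reduce} also gives \eqqref{eq:cos}. For reducible $Q$ apply \eqqref{eq:limit} to $(x-\psi)_+$ with $\psi\ge0$, and to $-\log\cos x$.

Finally, the $\nu_j$ are the midpoints of a partition of $(-\pi/2,\pi/2)$ into $\ell$ equal intervals. The value of a convex function at a midpoint is at most its mean over the interval. This proves \eqqref{eq:convex}.
\end{proof}

\subsection{The Case of Bounded Irreversibility}
A reversible chain has only zero angles. The next result interpolates between this fact and Theorem~\ref{th:general}.

\begin{cor}
Let $Q$ be an irreducible rate matrix with zero row sums and stationary distribution $p$. Suppose that $p_iq_{ij}\ge\kappa p_jq_{ji}$ for all $i\ne j$, where $0\le\kappa<1$. Put $\eta=(1-\kappa)/(1+\kappa)$ and $\chi(x)=\arctan(\eta\tan x)$. Then $\alpha\prec(\chi(\nu_j))_j$.
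\end{cor}

\begin{proof}
We may take $w_{ij}=p_iq_{ij}$. By assumption $L_1=L-\kappa L^T$ is a flow matrix. We have $\re L_1=(1-\kappa)\re L$ and $\im L_1=(1+\kappa)\im L$, so $\phi_j(L)=\chi(\phi_j(L_1))$. The function $\chi$ is odd, and $\chi'(x)=\eta/(\cos^2x+\eta^2\sin^2x)$ is positive and nondecreasing on $[0,\pi/2)$. So $(\chi(x)-\psi)_+$ is convex for $\psi\ge0$. Now use $\alpha\prec\phi(L)$ and $\phi(L_1)\prec\nu$.
\end{proof}

The walk on a ring with rates $1$ and $\kappa$ has the angles $\chi(\beta_j)$. This bound too is therefore optimal as $\ell\to\infty$.

\section{The Angles of Matrix \emph{B}}\label{sec:B}
When state $0$ is removed, $B$ becomes tridiagonal. This property alone determines the exact extremal angles. In particular, the process may also leave state $0$ to arbitrary states.

\begin{theorem}\label{th:B}
Let $Q$ be essentially nonnegative of order $\ell+1$, and suppose that $q_{ij}=0$ whenever $i,j\ge1$ and $|i-j|\ge2$. Then $\alpha\prec\beta$, that is,
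\begin{equation}\label{eq:exact}
\alpha_1+\cdots+\alpha_k\le\frac{\pi k(\ell-k)}{2(\ell+1)},\qquad k=1,\ldots,\ell .
\end{equation}
This applies to every matrix $B$ of \eqqref{eq:B}, and the cycle gives equality for all $k$.
\end{theorem}

For $k=1$, \eqqref{eq:exact} holds for every $Q$ by \cite{DD}, and it is then stronger than \eqqref{eq:main}. We do not know whether it holds for every $Q$ when $k\ge2$.

The proof compares $Q$ with a symmetric matrix. For $g\in[-1,1]^{\ell-1}$ let $J(g)$ be the symmetric tridiagonal matrix of order $\ell$ with zero diagonal and off-diagonal entries $g_i/2$. Let $y(g)$ be the vector of its eigenvalues. It is symmetric, with entries in $[-1,1]$.

\begin{proposition}\label{pr:tridiag}
Let $L$ be a tridiagonal flow matrix of order $\ell$. For $1\le i<\ell$ put $a_i=-L_{i,i+1}$, $b_i=-L_{i+1,i}$ and $m_i=\min(a_i,b_i)$, and let $m_0=m_\ell=0$. Define
$$F_i=L_{ii}-m_{i-1}-m_i,\qquad g_i=\frac{|a_i-b_i|}{\sqrt{F_iF_{i+1}}},$$
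with $g_i=0$ if $a_i=b_i$. Then $0\le g_i\le1$, and
$$\phi(L)\prec(\arcsin y_j(g))_j\prec\beta .$$
\end{proposition}

\begin{proof}
Let $S=\sum_{i=1}^{\ell-1}m_i(e_i-e_{i+1})(e_i-e_{i+1})^T$, where the $e_i$ are the unit vectors, and let $L'=L-S$. Then $L'$ has the same row and column sums as $L$, diagonal entries $F_i$, and nonpositive off-diagonal entries. One of its entries $(i,i+1)$ and $(i+1,i)$ is zero, and the other is $-|a_i-b_i|$. Since the row and column sums are nonnegative, $F_i\ge0$ and $|a_i-b_i|\le\min(F_i,F_{i+1})$. Thus $g_i\le1$ and
$$L'=\diag(F)^{1/2}(I-N)\diag(F)^{1/2},$$
where $N$ has the entry $g_i$ in one of these two positions and is zero elsewhere.

Let $0\le\psi<\pi/2$. The matrix $-\im(e^{-\ii\psi}N)$ is Hermitian and tridiagonal. Its diagonal is zero and its off-diagonal entries have modulus $g_i/2$. It is therefore similar to $J(g)$ through a diagonal unitary matrix. As $S$ is positive semidefinite,
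\begin{align*}
n_+\big(\im(e^{-\ii\psi}L)\big)&\le n_+\big(\im(e^{-\ii\psi}L')\big)\\
&\le n_+\big(\im(e^{-\ii\psi}(I-N))\big)=\#\{j:y_j(g)>\sin\psi\}.
\end{align*}
By \eqqref{eq:index}, each positive phase $\phi_j(L)$ is at most the $j$th largest of the numbers $\arcsin y_i(g)$. This proves the first relation.

The point $g$ is a convex combination of sign vectors $s\in\{-1,1\}^{\ell-1}$. Each $J(s)$ is similar to $J(\mathbf 1)$, whose eigenvalues are $\cos(\pi j/(\ell+1))=\sin\beta_j$. The sum of the $k$ largest eigenvalues is a convex function of a symmetric matrix, so $y(g)\prec(\sin\beta_j)_j$. For $\psi\ge0$ the function $(\arcsin y-\psi)_+$ is convex on $[-1,1]$. Applying it gives the second relation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:B}]
If $Q$ is irreducible, the matrix $L$ of Proposition~\ref{pr:reduce} is tridiagonal, and so $\alpha\prec\phi(L)\prec\beta$. The perturbation of Section~\ref{sec:reducible} preserves the assumption on $Q$. The reducible case thus follows from \eqqref{eq:limit}.
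\end{proof}

There is also a bound in terms of the given rates. It uses only the top row of $C=B^{-1}$, through the numbers $\gamma_j=c(0,j)/c(0,0)$ that are computed in the first stage of Algorithm~1 of \cite{KSS}. Here we measure the arguments from the origin.

\begin{cor}\label{cor:gamma}
Let $B$ be irreducible. Put $F_1=b^u_0$ and $F_i=\sum_{j=i}^{\ell}\gamma_jb^z_j$ for $2\le i\le\ell$, and let $g_i=\sqrt{F_{i+1}/F_i}$, with $0/0=0$. Then for all $\psi\ge0$,
$$\sum_{j=0}^{\ell}\big(\arg(-\lambda_j)-\psi\big)_+\le\sum_{j=1}^{\ell}\big(\arcsin y_j(g)-\psi\big)_+ .$$
\end{cor}

\begin{proof}
All entries of $C$ are negative, so $\gamma_j>0$. From $B\mathbf 1=-b^d_0e_0$ we get $c(0,0)=-1/b^d_0$, and hence $\gamma B=-b^d_0e_0^T$. Therefore
$$\widehat L:=-\diag(\gamma)B=\widetilde L+b^d_0e_0e_0^T,$$
where now $\widetilde L$ is the matrix with zero row and column sums and flows $w_{ij}=\gamma_iB_{ij}$. Let $L$ be $\widetilde L$ with index $0$ deleted. By \eqqref{eq:dirichlet} both $L$ and $\widehat L$ are flow matrices, and for $0\le\psi<\pi/2$,
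$$n_+\big(\im(e^{-\ii\psi}\widehat L)\big)\le n_+\big(\im(e^{-\ii\psi}\widetilde L)\big)=n_+\big(\im(e^{-\ii\psi}L)\big).$$
The matrix $-B$ is similar to $\diag(\gamma)^{-1/2}\widehat L\diag(\gamma)^{-1/2}$. By Proposition~\ref{pr:log}(a) and \eqqref{eq:index}, the left side of the claim is at most $\sum_j(\phi_j(L)-\psi)_+$.

For $i\ge2$, the balance of flows into and out of $\{i,\ldots,\ell\}$ reads $\gamma_{i-1}b^u_{i-1}-\gamma_ib^d_i=F_i$. In the notation of Proposition~\ref{pr:tridiag} this means that $a_i-b_i=F_{i+1}$ and $m_i=b_i$. Since the column sums of $\widetilde L$ vanish, $L_{ii}-m_{i-1}-m_i=F_i$ for $1\le i\le\ell$. That proposition completes the proof.
\end{proof}

For example, suppose that catastrophes occur only from the states $1,\ldots,m$. Then $g_i=0$ for $i\ge m$, and the right side is at most its value for the cycle on $m+1$ states, however large $\ell$ is.

\section{Applications}\label{sec:appl}
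\subsection{The Number of Oscillating Modes}
Since $k\alpha_k\le\alpha_1+\cdots+\alpha_k$, Theorem~\ref{th:general} gives
\begin{equation}\label{eq:kth}
\alpha_k\le\frac\pi2-\frac{\pi k}{2\ell}.
\end{equation}

\begin{cor}
Let $k\ge1$ and $0<\theta<\pi/2$. Let $n(k,\theta)$ be the least order of a rate matrix that has $k$ eigenvalues with $\im\lambda\ge\cot\theta\,|\re\lambda|>0$. Then
$$1+\frac{\pi k}{2\theta}\le n(k,\theta)\le k\Big\lceil\frac\pi\theta\Big\rceil .$$
\end{cor}

\begin{proof}
Such a matrix has $\alpha_k\ge\pi/2-\theta$, and \eqqref{eq:kth} gives the lower bound. For the upper bound take $k$ disjoint directed rings of length $\lceil\pi/\theta\rceil$, with unit rates and zero row sums.
\end{proof}

Similarly, $|\tan x|$ is convex, so for every rate matrix of order $\ell+1$,
$$\sum_{\lambda_j\ne0}\frac{|\im\lambda_j|}{|\re\lambda_j|}\le\sum_{j=1}^{\ell}|\tan\nu_j|=\frac2\pi\,\ell\log\ell+\mathcal O(\ell).$$
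A single directed ring attains this up to $\mathcal O(\ell)$.

\subsection{The Nonnegative Inverse Eigenvalue Problem}\label{sec:niep}
Theorem~\ref{th:general} is a necessary condition on the spectrum of every entrywise nonnegative matrix. For $0<\rho<1$ consider the list of $50$ numbers
$$1,\qquad\rho\ \ (18\text{ times}),\qquad\rho e^{\pm\ii\pi/18}\ \ (3\text{ times each}),\qquad0\ \ (25\text{ times}).$$
Let $s_k$ be the sum of their $k$th powers, and let $S_k=1+24\rho^k$ be the same sum for their moduli. Then $S_k/2\le s_k\le S_k$. For $m\ge2$, H\"older's inequality gives
$$s_k^m\le25^{m-1}S_{km}\le50^{m-1}s_{km}.$$
So the list satisfies the Perron condition, the conditions $s_k\ge0$ and the Johnson--Loewy--London inequalities.

Each member also lies in the Karpelevich region of order $50$, that is, it is an eigenvalue of a stochastic matrix of that order. For the non-real members take a convex combination of a cyclic permutation of order $36$ and the constant stochastic matrix, and add an identity block.

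As $\rho\to1$, however, $\alpha_3\to\pi/2-\pi/36$, while \eqqref{eq:kth} requires $\alpha_3\le\pi/2-3\pi/98$. For $\rho$ near $1$ the list is therefore not the spectrum of a nonnegative matrix.

\subsection{Transient Distributions}\label{sec:transient}
By \eqqref{eq:kth}, only $\mathcal O(\sqrt n)$ modes of an $n$-state chain have $|\im\lambda|>\sqrt n\,|\re\lambda|$. Eigenvalues alone do not control $e^{tQ}$, because $Q$ can be far from normal. Proposition~\ref{pr:log}(b) gives the corresponding statement for singular values, and this leads to the following result.

\begin{theorem}\label{th:sqrt}
Let $Q$ be a rate matrix of order $n$ with $|q_{ii}|\le q$ for all $i$. Let $\mu$ be a probability row vector, $T>0$ and $0<\varepsilon\le1/2$. Then there are an integer
$$r\le300\sqrt n\,\log\frac{n(2+qT)}\varepsilon$$
and real matrices $\xi$, $G$, $V$ of sizes $1\times r$, $r\times r$, $r\times n$ such that
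$$\big\|\mu e^{tQ}-\xi e^{tG}V\big\|_1\le\varepsilon\qquad\text{for all }0\le t\le T.$$
For the pure birth process with $n$ states and unit rates, started at $0$, and $T=n$, every such representation has $r\ge\frac14\sqrt{n-1}-\frac32$.
\end{theorem}

The matrix $G$ need not be a rate matrix. The theorem bounds the order of the reduced system, not the cost of finding it. Multiplying by $\mathbf 1$, we see that the survival function of every phase-type law of order $n$ is within $\varepsilon$ of a matrix-exponential function of order $r$ on $[0,T]$. In discrete time no reduction is possible in general, since the distribution of a cyclic permutation visits all $n$ unit vectors.

\begin{proof}
By a change of time scale we may assume that $T=1$. Put $R=n(2+q)/\varepsilon$, so that $R\ge4n$, and put $\Lambda=13\log R$.

\emph{Step 1: a flow matrix.} Let $m=n^{-1}\mathbf 1^T(I-Q)^{-1}$ and $M=\diag(m)$. The matrix $(I-Q)^{-1}=\int_0^\infty e^{-t}e^{tQ}dt$ is substochastic, with diagonal entries at least $1/(1+q)$. Hence $\sum m_i\le1$ and $m_i\ge1/R$.

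The matrix $L=(I-Q)^TM$ has nonpositive off-diagonal entries and row sums $1/n$, and its $i$th column sum is at least $m_i$. By diagonal dominance $\re L\ge M/2$, so $L$ is a flow matrix of order $n$. Put
$$A=M^{-1/2}LM^{-1/2},\qquad x_0=M^{-1/2}\mu^T,\qquad x(t)=e^{-tA}x_0 .$$
Then $\re A\ge I/2$ and
\begin{equation}\label{eq:back}
\mu e^{tQ}=e^t\,x(t)^TM^{1/2}.
\end{equation}
The absolute values in row $i$ of $L$, and those in column $i$, add up to at most $2L_{ii}\le2(1+q)m_i$. The Cauchy--Schwarz inequality gives $\|A\|\le2(1+q)\le R$. Also $\|x_0\|\le\sqrt R$, and $z=A^{-1}x_0$ satisfies $\|z\|\le2\sqrt R\le R$.

\emph{Step 2: a Mellin representation.} For real $a$ let $U(a)=e^{-\pi|a|/2}A^{-\ii a}$. Since $A$ is real, $U(-a)$ is the complex conjugate of $U(a)$. Since $A$ is congruent to $L$, Propositions~\ref{pr:log}(b) and \ref{pr:flow} give
\begin{equation}\label{eq:sing}
\sigma_k(U(a))\le\exp\Big(-\frac{\pi k|a|}{2n}\Big)\le e^{-k|a|/n},\qquad k\ge1,
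\end{equation}
where $\sigma_k=0$ for $k>n$.

The formula $e^{-\zeta}=\frac1{2\pi}\int_{\mathbb R}\Gamma(1+\ii a)\zeta^{-1-\ii a}\,da$ holds with locally uniform convergence in $\re\zeta>0$. We may therefore apply it to the matrix $tA$, and we find
$$t\,x(t)=\int_{\mathbb R}t^{-\ii a}\,\omega(a)\,U(a)z\,da,\qquad\omega(a)=\frac{e^{\pi|a|/2}\,\Gamma(1+\ii a)}{2\pi}.$$
From $|\Gamma(1+\ii a)|^2=\pi a/\sinh(\pi a)\le(1+2\pi|a|)e^{-\pi|a|}$ we get $|\omega(a)|\le1+|a|$. We split the integral at $a=\pm\sqrt n$.

\emph{Step 3: the outer parts.} We have $U(\sqrt n+a)=U(\sqrt n)U(a)$ for $a\ge0$. So the integral over $a>\sqrt n$ equals $U(\sqrt n)z'(t)$, where by \eqqref{eq:sing} with $k=1$,
$$\|z'(t)\|\le R\int_0^\infty(1+\sqrt n+a)e^{-a/n}\,da\le3n^2R .$$
Take $k=\lceil\sqrt n\Lambda\rceil$ in \eqqref{eq:sing}. It follows that this part lies within $3n^2Re^{-\Lambda}$ of the span of at most $\sqrt n\Lambda$ left singular vectors of $U(\sqrt n)$. These vectors do not depend on $t$. The part $a<-\sqrt n$ is treated in the same way.

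\emph{Step 4: the inner part.} Let $R^{-6}\le t\le1$ and $\tau=-\log t\in[0,\Lambda]$. Put $N=\lceil e^2\sqrt n\Lambda\rceil$. For $|a|\le\sqrt n$,
$$\Big|t^{-\ii a}-\sum_{j<N}\frac{(\ii a\tau)^j}{j!}\Big|\le\frac{(\sqrt n\Lambda)^N}{N!}\le e^{-N}\le e^{-\Lambda}.$$
The integral over $|a|\le\sqrt n$ thus lies within $3nRe^{-\Lambda}$ of the span of the $N$ vectors $\int_{-\sqrt n}^{\sqrt n}a^j\omega(a)U(a)z\,da$, $0\le j<N$.

Let $Z\subseteq\mathbb R^n$ be spanned by $x_0$ and by the real and imaginary parts of all the vectors of Steps 3 and 4. Its dimension $r$ satisfies
$$r\le1+2(2\sqrt n\Lambda+N)\le21\sqrt n\Lambda\le300\sqrt n\log R .$$
For $R^{-6}\le t\le1$ the distance of the real vector $x(t)$ to $Z$ is at most
$$R^6\cdot9n^2Re^{-\Lambda}\le R^9e^{-\Lambda}=R^{-4}.$$
For $0\le t\le R^{-6}$ the same bound holds, since $\|x(t)-x_0\|\le t\|A\|\|x_0\|$.

\emph{Step 5: the reduced system.} Let the columns of $W$ be an orthonormal basis of $Z$, and let $A_r=W^TAW$. Then $\re A_r\ge0$, so $\|e^{-tA_r}\|\le1$ for $t\ge0$. We have
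$$\frac d{dt}W^Tx=-A_rW^Tx-W^TA(x-WW^Tx).$$
Variation of constants gives $\|x(t)-We^{-tA_r}W^Tx_0\|\le(1+R)R^{-4}$ on $[0,1]$. Put
$$\xi=x_0^TW,\qquad G=I-A_r^T,\qquad V=W^TM^{1/2}.$$
Since $\sum m_i\le1$, we have $\|M^{1/2}y\|_1\le\|y\|$ for all $y$. By \eqqref{eq:back} the error is at most $e(1+R)R^{-4}\le1/R\le\varepsilon$.

\emph{Step 6: the lower bound.} The pure birth process is a Poisson process stopped at $n-1$. Let $k=\lfloor\frac14\sqrt{n-1}-\frac12\rfloor$. We may assume that $k\ge1$. For $1\le j\le k$ let $t_j=16j^2$, and let $I_j$ be the open interval with end points $16(j\pm\frac12)^2$. These intervals are disjoint and lie below $n-1$. By Chebyshev's inequality the process is in $I_j$ at time $t_j$ with probability at least $1-16j^2/(12j)^2=8/9$.

Form the $k\times k$ matrix whose $(j,i)$ entry is the sum of the entries of $\xi e^{t_jG}V$ over $I_i$. Its rank is at most $r$. Each of its rows is within distance $2/9+1/2<1$, in the norm $\|\cdot\|_1$, of the corresponding row of the identity. The matrix is therefore invertible, and $r\ge k$.
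\end{proof}

\end{document}
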